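\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nnz}{{\rm nnz}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\hat a}
\newcommand{\hg}{\hat g}

\begin{document}

\title{\bf A smoothing method that solves the clustered lasso and SLOPE problems in $\Ot(\sqrt m)$ iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clustered lasso and SLOPE problems with $m$ samples and $n\gg m$ features are solved quickly in practice by second order methods that work with $m\times m$ matrices, but the guarantees for these methods are asymptotic. We give a randomized method of this type with a global bound. For every design matrix $A$, it reaches accuracy $\eps$ in $\Ot(\sqrt m)$ iterations, each costing $\Ot(\nnz(A)+n+m^\omega)$ arithmetic operations. The number of iterations is polylogarithmic in $n$, $1/\eps$ and the scale of the data, and it does not depend on the condition number of $A$ or on an error bound. This improves both terms of the cutting plane bound $\Ot(m(\nnz(A)+n)+m^3)$. It also matches the iteration count of Lee and Sidford for linear programs with $m$ variables and explicitly listed constraints, although the dual constraint here consists of exponentially many inequalities. We write that constraint with two nested layers of hinge functions and smooth each hinge at its own width, determined by a common variable metric. The main step is to prove that the equations coupling the iterate, the metric and the widths have a polylogarithmic condition number.
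\end{abstract}

\section{Introduction}

The subject of this paper is the regularized least squares problem
\begin{equation}\tag{P}\label{P}
\min_{x\in\R^n}\ \Big\{\Phi(x):=\frac12\|Ax-b\|^2+p(x)\Big\},
\end{equation}
with nonzero data $A\in\R^{m\times n}$ and $b\in\R^m$. Our leading example is the clustered lasso \cite{she,petry},
\begin{equation}\label{cl}
p(x)=\beta\|x\|_1+\rho\sum_{1\le i<j\le n}|x_i-x_j|,\qquad \beta,\rho>0,
\end{equation}
which selects predictors and groups those with equal coefficients. We are mainly interested in the case $m\ll n$.

Two neighboring models are covered by the same analysis. SLOPE \cite{slope} uses $p(x)=\sum_k\lambda_k|x|^\downarrow_k$, where $\lambda_1\ge\dots\ge\lambda_n\ge0$, $\lambda_1>0$, and $|x|^\downarrow$ lists the absolute values of $x$ in nonincreasing order. OSCAR \cite{oscar} is the case of weights in arithmetic progression. Unlike the $\ell_1$-norm, these regularizers couple all coordinates through an order that is not known in advance.

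Lin, Liu, Sun and Toh \cite{llst} expressed \eqref{cl} through the sorted entries of $x$ and derived a semismooth Newton augmented Lagrangian method. Its Newton matrices are of size $m\times m$ and are assembled from columns of $A$ and sums of such columns. It solves instances with millions of features in minutes. Newton methods have also been developed for SLOPE \cite{luo}, the square-root clustered lasso \cite{wang} and spectral risks \cite{xiao}. The rates in \cite{llst}, however, apply after an unspecified number of iterations and involve error bound moduli that depend on $A$. It is therefore natural to ask how many iterations of this kind suffice in the worst case.

General convex optimization gives two answers. A cutting plane method for the dual problem takes $\Ot(m)$ iterations and $\Ot(m(\nnz(A)+n)+m^3)$ operations \cite{jlsw}. Alternatively, the sorting network formulation of Goemans \cite{goemans} introduces $O(n\log n)$ auxiliary variables. Interior point methods then take $\Ot(\sqrt n)$ iterations, at a total cost close to that of multiplying $n\times n$ matrices \cite{lsz}. For linear programs with $m$ variables, Lee and Sidford \cite{ls} need only $\Ot(\sqrt m)$ iterations. Their bound counts auxiliary variables, so it gives no improvement on that formulation. The fast algorithms for very rectangular matrices in \cite{bll,lptwy} require a problem that separates into blocks of bounded size. To our knowledge, no iteration bound below $\min\{m,\sqrt n\}$ was available for \eqref{P} without conditioning assumptions or a polynomial dependence on the accuracy.

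Our contributions are as follows.
\begin{enumerate}
\item We show that the clustered lasso, SLOPE and OSCAR problems can be solved to high accuracy in $\Ot(\sqrt m)$ iterations and
\[
\Ot\big(\sqrt m\,(\nnz(A)+n+m^\omega)\big)
\]
operations, for arbitrary $A$ (Theorem \ref{thm:main}).
\item We prove this bound for a class of functions made of two nested layers of hinges (Theorem \ref{thm:dual}), which contains an exact penalty form of the dual of \eqref{P}. The key estimate is Proposition \ref{prop:key}.
\item We show that an iteration needs only nearly linear work outside $m\times m$ linear algebra, even though there are $\Theta(n^2)$ inner hinges. We also recover a primal solution from the computed dual point.
\end{enumerate}

Several ideas are borrowed. Describing majorization by sums of hinges is classical \cite{moa}, and so is smoothing the hinge \cite{cm}. Choosing the covariance of a smoothing as the inverse of the smoothed Hessian is the principle of Gaussian variational approximation \cite{oa}. For one layer of hinges it leads to Lewis weights \cite{cp}, which underlie \cite{ls}. From \cite{ls} we also take the idea of controlling inexactly observed quantities through a smooth proxy for the maximum norm. Norms are estimated by random projections as in \cite{ss}. What is new is the choice of widths for nested hinges and the analysis of the resulting coupled system.

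Section \ref{sec:rep} reformulates the dual problem and studies its smoothing. Section \ref{sec:alg} presents the algorithm, its convergence and its implementation. Section \ref{sec:primal} returns to \eqref{P}, and the last section concludes.

\medskip
\noindent{\bf Notation.} We write $z_+=\max\{z,0\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathcal S^m$ is the space of symmetric $m\times m$ matrices. The number of nonzero entries of $A$ is $\nnz(A)$. We fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations; one may take $\omega<5/2$. The letter $C$ denotes absolute constants, which may differ between occurrences, and $\Ot$ hides polylogarithmic factors specified in the theorems. We count exact real operations, including elementary functions and uniform or Gaussian random draws.

\section{Reformulating the dual problem and smoothing it}\label{sec:rep}

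\subsection{The dual constraint as two layers of hinges}

Partition $\{1,\dots,2n\}$ into blocks. Give each block $I$ weights $\lambda^I_1\ge\dots\ge\lambda^I_{|I|}$, possibly negative, whose partial sums $\Lambda^I_k=\lambda^I_1+\dots+\lambda^I_k$ are positive. Put $\Lambda_0^I=0$ and $\nu=\min_{I,\,k\ge1}\Lambda^I_k$. For a nonempty subset $J$ of a block $I$, let $\Lambda_J=\Lambda^I_{|J|}$, and define $v_J\in\R^n$ so that $\ip{v_J}{u}$ is the sum of the entries of $(u,-u)$ indexed by $J$.

\begin{definition}
A {\rm sorted regularizer} is the support function of a polytope of the form
\[
\mathcal B=\{u\in\R^n\mid \ip{v_J}{u}\le\Lambda_J\ \mbox{for every nonempty subset $J$ of a block}\}.
\]
\end{definition}

\begin{proposition}\label{prop:examples}
The clustered lasso regularizer is a sorted regularizer with $\nu\ge\beta$. The SLOPE regularizer is a sorted regularizer with $\nu=\lambda_1$.
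\end{proposition}
\begin{proof}
For \eqref{cl}, take the blocks $\{1,\dots,n\}$ and $\{n+1,\dots,2n\}$, both with the weights $\lambda_k=\beta+\rho(n-2k+1)$ suggested by \cite[Section 2]{llst}. Then $\Lambda_k=\beta k+\rho k(n-k)=p(\pm{\bf 1}_J)$ for $J\subseteq\{1,\dots,n\}$ with $|J|=k$. We have
\[
x=\int_0^\infty({\bf 1}_{\{x>s\}}-{\bf 1}_{\{x<-s\}})\,ds,\qquad
p(x)=\int_0^\infty\big(p({\bf 1}_{\{x>s\}})+p({\bf 1}_{\{x<-s\}})\big)\,ds.
\]
Hence $\ip ux\le p(x)$ for all $x$ if and only if $u\in\mathcal B$.

For SLOPE, $p(x)=\int_0^\infty\Lambda_{\#\{i\,:\,|x_i|>s\}}\,ds$. In the same way, $u$ is in the dual unit ball if and only if the $k$ largest values $|u_i|$ sum to at most $\Lambda_k$ for all $k\le n$. This is the set $\mathcal B$ for a single block with weights $(\lambda_1,\dots,\lambda_n,0,\dots,0)$.
\end{proof}

For a sorted regularizer, the dual of \eqref{P} maximizes $\ip b\xi-\frac12\|\xi\|^2$ subject to $A^T\xi\in\mathcal B$. Equivalently, it is the projection problem
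\begin{equation}\tag{D}\label{D}
\min_{\xi\in\R^m}\ \Big\{\frac12\|\xi-b\|^2\ \Big|\ A^T\xi\in\mathcal B\Big\}.
\end{equation}
Let $\bar a_1,\dots,\bar a_{2n}$ be the columns of $[A,-A]$.

\begin{proposition}\label{prop:penalty}
The solution of \eqref{D} is the minimizer of $\frac12\|\xi-b\|^2+\Theta Q(\xi)$, where $\Theta=3\|b\|^2/\nu$ and
\[
Q(\xi)=\sum_I\sum_{k=1}^{|I|}\Big(\sum_{i\in I}(\ip{\bar a_i}{\xi}-\lambda^I_k)_+-(\Lambda^I_k-k\lambda^I_k)\Big)_+ .
\]
\end{proposition}
\begin{proof}
Fix a block, omit its superscript, and put $u_i=\ip{\bar a_i}\xi$. If $\xi$ is feasible, then
\[
\sum_{i\in I}(u_i-\lambda_k)_+=\max_{J\subseteq I}\sum_{i\in J}(u_i-\lambda_k)\le\max_{0\le l\le|I|}(\Lambda_l-l\lambda_k)=\Lambda_k-k\lambda_k,
\]
so $Q(\xi)=0$. For arbitrary $\xi$ and $|J|=k$, we have $\sum_{i\in J}u_i\le k\lambda_k+\sum_{i\in I}(u_i-\lambda_k)_+\le\Lambda_k+Q(\xi)$. Thus $\xi'=\xi/(1+Q(\xi)/\nu)$ is feasible.

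Let $\xi$ minimize the penalized function. Comparison with $0$ shows that $\xi$ lies in the ball with center $b$ and radius $\|b\|$, and hence so does $\xi'$. On that ball $\frac12\|\cdot-b\|^2$ is $\|b\|$-Lipschitz, and $\|\xi-\xi'\|\le2\|b\|Q(\xi)/\nu$. Optimality of $\xi$ gives $\Theta Q(\xi)\le2\|b\|^2Q(\xi)/\nu$. Therefore $Q(\xi)=0$ and $\xi$ solves \eqref{D}.
\end{proof}

From now until Section \ref{sec:primal}, we study the more general problem
\begin{equation}\tag{H}\label{H}
\min_{\xi\in\R^m}\ \Big\{F(\xi):=\frac12\|\xi-b\|^2+\sum_j\Big(\sum_{i\sim j}(\ip{a_i}\xi+u^0_i-\lambda_j)_+-c_j\Big)_+\Big\}.
\end{equation}
There are at most $N$ inner indices $i$ and at most $N$ outer indices $j$. Each index belongs to one block, and $i\sim j$ means that the blocks agree. The numbers $u_i^0,\lambda_j,c_j$ are arbitrary. We may assume that all $a_i\ne0$ and that every block has indices of both kinds, since constant terms can be absorbed into $c_j$ or dropped. We denote the minimizer by $\xi^*$ and set
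\[
D:=\sum_j\sum_{i\sim j}\|a_i\|.
\]
Sums written $\sum_{i,j}$ run over the pairs $i\sim j$. Proposition \ref{prop:penalty} puts \eqref{D} in the form \eqref{H} with $a_i=\Theta\bar a_i$ and $N=2n$.

\begin{remark}
Second order stochastic dominance constraints over equally likely scenarios \cite{dr} have the same form as the inequalities penalized in \eqref{H}. The offsets $u^0_i$, which are zero for \eqref{D}, are included to allow such examples.
\end{remark}

\subsection{The smoothing widths}

Fix $\eps\in(0,1)$. Let $q$ be the smallest even integer above $C_0\log(2mN/\eps)$, where $C_0$ is a sufficiently large absolute constant, and put
\begin{equation}\label{par}
L=2q^2,\quad \vartheta=2^{-q},\quad \kappa=L^6,\quad \delta=L^{-21},\quad \eta=L^{-50},\quad
t_0=\Big(\frac{\delta}{LD}\Big)^2,\quad t_1=\Big(\frac{L}{\eps^2D}\Big)^2 .
\end{equation}
The constants $C$ below do not depend on $C_0$, so any fixed positive power of $L$ exceeds them. We smooth the hinge by
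\[
\phi(z)=z_++\frac{(1-|z|)_+^q}{2q}+\vartheta,\qquad\mbox{and we set}\qquad \chi(z)=\phi(z)-z\phi'(z).
\]
The function $\chi$ measures sensitivity to the width, since $\frac{\partial}{\partial\sigma}[\sigma\phi(u/\sigma)]=\chi(u/\sigma)$.

\begin{lemma}\label{lem:kernel}
The function $\phi$ is convex and twice continuously differentiable. The values of $\phi(z)-z_+$, $\phi'$ and $\chi$ lie in $[0,1]$. For $|z|\ge1$ we have $\phi''(z)=0$ and $\chi(z)=\vartheta$. Moreover,
\begin{equation}\label{kernel}
\chi'(z)=-z\phi''(z),\qquad 0\le\chi-\vartheta\le\min\{\phi',\phi''\},\qquad \phi''\le L\chi .
\end{equation}
\end{lemma}
\begin{proof}
With $y=(1-|z|)_+$, direct computation gives
\[
\min\{\phi',1-\phi'\}=\tfrac12y^{q-1},\qquad \phi''=\tfrac{q-1}2y^{q-2},\qquad \chi-\vartheta=\tfrac12y^{q-1}(y/q+|z|).
\]
For $|z|\le1$ the factor $y/q+|z|$ lies in $[1/q,1]$. If $y\ge\frac12$, then $\phi''\le qy^{q-1}\le2q^2\chi$. If $y<\frac12$, then $\phi''\le2q\vartheta\le L\chi$. The other assertions follow from the displayed formulas.
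\end{proof}

A \emph{state} consists of a point $\xi$, an invertible matrix $B\in\R^{m\times m}$, a parameter $t>0$, inner widths $\sigma_i>0$ and outer widths $w_j>0$. It determines
\begin{gather*}
z_{ij}=\frac{\ip{a_i}\xi+u_i^0-\lambda_j}{\sigma_i},\qquad
Z_j=\frac{\sum_{i\sim j}\sigma_i\phi(z_{ij})-c_j}{w_j},\qquad
\widetilde F(\xi)=\frac12\|\xi-b\|^2+\sum_jw_j\phi(Z_j),\\
g_j=\sum_{i\sim j}\phi'(z_{ij})a_i,\qquad G_j=\sum_{i\sim j}\sigma_i\chi(z_{ij})>0 .
\end{gather*}
For fixed widths, $\widetilde F$ is strongly convex with modulus $1$, and at every point
\begin{equation}\label{bias}
0\le\widetilde F-F\le W:=\sum_{i,j}\sigma_i+\sum_jw_j .
\end{equation}

\begin{definition}
Let $y_i=B^Ta_i$ and $Y_j=(G_j,B^Tg_j)\in\R^{m+1}$. A state is {\rm $\delta'$-calibrated} if
\[
\big|\log(\sigma_i/\|y_i\|)\big|\le\delta'\quad\mbox{and}\quad \big|\log(\kappa w_j/\|Y_j\|)\big|\le\delta'\qquad\mbox{for all }i,j.
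\]
\end{definition}

An inner width is thus the variation of its linear form over the ellipsoid $\{\xi+Bd\mid\|d\|\le1\}$. An outer width reflects the sensitivity of its inner sum both to $\xi$, through $B^Tg_j$, and to the inner widths, through $G_j$. The difficulty with nested hinges is that $Y_j$ changes when $\xi$ moves. Dividing by $\kappa$ makes the effect of this change smaller than the curvature supplied by the inner layer.

Define the normalized vectors and the weights
\[
\ha_i=\frac{B^Ta_i}{\sigma_i},\qquad \hg_j=\frac{B^Tg_j}{\kappa w_j},\qquad
\tau_{ij}=t\phi'(Z_j)\sigma_i\chi(z_{ij}),\qquad \pi_j=tw_j\chi(Z_j).
\]
The \emph{residual} of the state is $X=(r,R)\in\R^m\times\mathcal S^m$, where
\begin{align}
r&=tB^T\nabla\widetilde F(\xi)=tB^T\Big(\xi-b+\sum_j\phi'(Z_j)g_j\Big),\label{r}\\
R+I_m&=tB^T\Big(I_m+\sum_{i,j}\frac{\phi'(Z_j)\chi(z_{ij})}{\sigma_i}a_ia_i^T+\sum_j\frac{\chi(Z_j)}{\kappa^2w_j}g_jg_j^T\Big)B\label{R1}\\
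&=tB^TB+\sum_{i,j}\tau_{ij}\ha_i\ha_i^T+\sum_j\pi_j\hg_j\hg_j^T .\label{R2}
\end{align}
The matrix in parentheses in \eqref{R1} is a surrogate for $\nabla^2\widetilde F(\xi)$. The equation $X=0$ says that $\xi$ minimizes $\widetilde F$ and that $tBB^T$ is the inverse of this surrogate.

For a pair $U=(d,S)\in\R^m\times\mathcal S^m$, let $\|U\|_k$ be the $\ell_k$-norm of the $m+1$ numbers consisting of $\|d\|$ and the eigenvalues of $S$. In particular, $\|U\|_2^2=\|d\|^2+\|S\|_F^2$, and we use the corresponding inner product. Since $2^q\ge m+1$, we have $\|U\|_\infty\le\|U\|_k\le2\|U\|_\infty$ for $k\ge q$. Put
\begin{gather*}
\alpha_i(U)=\ip{\ha_i}{S\ha_i},\qquad e_i(U)=\big(\ip{\ha_i}d^2+\|S\ha_i\|^2\big)^{1/2},\\
\gamma_j(U)=\ip{\hg_j}{S\hg_j},\qquad f_j(U)=\big(\ip{\hg_j}d^2+\|S\hg_j\|^2\big)^{1/2},\qquad
E_j(U)=\Big(\sum_{i\sim j}\frac{\sigma_i\chi(z_{ij})}{\kappa w_j}e_i(U)^2\Big)^{1/2}.
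\end{gather*}

We call a state \emph{admissible} if it is $\kappa^{-1}$-calibrated, $\|X\|_\infty\le\kappa^{-1}$ and $t\le2t_1$. Calibration alone implies that $\|\ha_i\|$, $\|\hg_j\|$ and $G_j/(\kappa w_j)$ are at most $1.01$. By the Cauchy--Schwarz inequality, it also implies
\begin{equation}\label{cs}
\sum_{i\sim j}\frac{\sigma_i\chi(z_{ij})}{\kappa w_j}e_i(U)\le1.01\,E_j(U).
\end{equation}

\begin{lemma}\label{lem:basic}
In an admissible state,
\begin{equation}\label{size}
\|B\|\le\frac2{\sqrt t},\qquad W\le\frac{CD}{\sqrt t},\qquad \vartheta tW\le\frac1\kappa,\qquad \sum_{i,j}\tau_{ij}+\sum_j\pi_j\le Cm .
\end{equation}
Moreover, for every $U=(d,S)$,
\begin{gather}
0.9\|U\|_2^2\le t\|Bd\|^2+t\|BS\|_F^2+\sum_{i,j}\tau_{ij}e_i(U)^2+\sum_j\pi_jf_j(U)^2\le2\|U\|_2^2,\label{frame}\\
\sum_j\pi_jE_j(U)^2\le C\kappa^{-1}\|U\|_2^2 .\label{weak}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{R2}, $tB^TB\preceq2I_m$. Calibration and the bounds $\phi',\chi\le1$ give $W\le C\|B\|D$. Hence $\vartheta tW\le C2^{-q}L/\eps^2\le1/\kappa$. The middle expression in \eqref{frame} equals $\ip{R+I_m}{dd^T+S^2}$, which proves \eqref{frame}.

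Since $\chi(Z_j)\le\phi'(Z_j)+\vartheta$, we have
\begin{equation}\label{dom}
\pi_j\frac{\sigma_i\chi(z_{ij})}{\kappa w_j}\le\frac{\tau_{ij}+\vartheta t\sigma_i}{\kappa}.
\end{equation}
Multiply by $e_i(U)^2$ and sum. Using \eqref{frame}, $e_i(U)\le2\|U\|_2$ and $\vartheta tW\le1$, we obtain \eqref{weak}.

Finally, the trace of \eqref{R2} gives $\sum\tau_{ij}+\sum\pi_j\|\hg_j\|^2\le Cm$. Calibration gives $1\le2\|\hg_j\|^2+3G_j/(\kappa w_j)$. Together with \eqref{dom}, these bounds yield $\sum\pi_j\le Cm$.
\end{proof}

\subsection{The derivative of the residual}

Consider a continuously differentiable curve of states, and denote derivatives along it by dots. We say that it has \emph{velocity} $V=(d,S)\in\R^m\times\mathcal S^m$ at a point if $\dot\xi=Bd$ and $\dot B=BS$ there. The widths and the parameter will be required to satisfy
\begin{align}
|\dot\sigma_i/\sigma_i-\alpha_i(V)|&\le e_i(V)/\kappa,\tag{V1}\label{V1}\\
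|\dot w_j/w_j-\gamma_j(V)|&\le f_j(V)/\kappa+L^2E_j(V),\tag{V2}\label{V2}\\
|\dot t/t|&\le2\|V\|_2/(L\sqrt m).\tag{V3}\label{V3}
\end{align}
Differentiation gives
\begin{equation}\label{zdot}
\dot z_{ij}=\ip{\ha_i}d-z_{ij}\frac{\dot\sigma_i}{\sigma_i},\qquad
\dot Z_j=\kappa\ip{\hg_j}d+\sum_{i\sim j}\frac{\sigma_i\chi(z_{ij})}{w_j}\frac{\dot\sigma_i}{\sigma_i}-Z_j\frac{\dot w_j}{w_j}.
\end{equation}
Our first estimate does not involve the outer widths.

\begin{lemma}\label{lem:Y}
If $|\log(\sigma_i/\|y_i\|)|\le1/\kappa$ and \eqref{V1} hold for all $i$, then
\[
\|\dot Y_j-(0,SB^Tg_j)\|=\|(\dot G_j,B^T\dot g_j)\|\le CL\sum_{i\sim j}\sigma_i\chi(z_{ij})e_i(V),\qquad
\|\dot Y_j\|\le CL\|V\|_2\|Y_j\| .
\]
\end{lemma}
\begin{proof}
We have $\dot G_j=\sum_{i\sim j}(\dot\sigma_i\chi(z_{ij})-\sigma_iz_{ij}\phi''(z_{ij})\dot z_{ij})$ and $B^T\dot g_j=\sum_{i\sim j}\sigma_i\phi''(z_{ij})\dot z_{ij}\ha_i$. By \eqref{V1}, $|\dot\sigma_i/\sigma_i|\le Ce_i(V)$. Whenever $\phi''(z_{ij})\ne0$, we have $|z_{ij}|<1$ and hence $|\dot z_{ij}|\le Ce_i(V)$. The first bound follows from $\phi''\le L\chi$. The second follows from $e_i(V)\le2\|V\|_2$ and $G_j\le\|Y_j\|$.
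\end{proof}

The next proposition is the central estimate. It states that the residual responds to the velocity like a strongly monotone Lipschitz map, with constants that involve only $L$.

\begin{proposition}\label{prop:key}
If the state is admissible and \eqref{V1}--\eqref{V3} hold, then
\[
\ip{\dot X}{V}\ge\tfrac15\|V\|_2^2,\qquad \|\dot X\|_2\le L^{14}\|V\|_2 .
\]
\end{proposition}
\begin{proof}
For a test pair $U=(\bar d,\bar S)$ define, in analogy with \eqref{zdot},
\[
z_{ij}[U]=\ip{\ha_i}{\bar d}-z_{ij}\alpha_i(U),\qquad
Z_j[U]=\kappa\ip{\hg_j}{\bar d}+\sum_{i\sim j}\frac{\sigma_i\chi(z_{ij})}{w_j}\alpha_i(U)-Z_j\gamma_j(U).
\]
Put $n_j=B^T\dot g_j/(\kappa w_j)$. Differentiating \eqref{r} and \eqref{R1}, with $\chi'(z)=-z\phi''(z)$, gives
\begin{align*}
\dot r={}&\tfrac{\dot t}{t}r+Sr+tB^TBd+\sum_jtw_j\phi''(Z_j)\dot Z_j\kappa\hg_j+\sum_{i,j}t\phi'(Z_j)\sigma_i\phi''(z_{ij})\dot z_{ij}\ha_i,\\
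\dot R={}&\tfrac{\dot t}{t}(R+I_m)+S(R+I_m)+(R+I_m)S\\
&+\sum_{i,j}t\sigma_i\Big(\phi''(Z_j)\dot Z_j\chi(z_{ij})-\phi'(Z_j)z_{ij}\phi''(z_{ij})\dot z_{ij}-\phi'(Z_j)\chi(z_{ij})\tfrac{\dot\sigma_i}{\sigma_i}\Big)\ha_i\ha_i^T\\
&-\sum_jtw_j\Big(Z_j\phi''(Z_j)\dot Z_j+\chi(Z_j)\tfrac{\dot w_j}{w_j}\Big)\hg_j\hg_j^T+\sum_j\pi_j(n_j\hg_j^T+\hg_jn_j^T).
\end{align*}
Pairing with $U$ and collecting the multiples of $\dot z_{ij}$ and $\dot Z_j$, we obtain
\begin{equation}\label{pair}
\begin{split}
\ip{\dot X}U={}&\tfrac{\dot t}{t}\ip{(r,R+I_m)}U+\ip{Sr}{\bar d}+t\ip{Bd}{B\bar d}+2\,{\rm tr}\big(S(R+I_m)\bar S\big)\\
&+\sum_{i,j}t\phi'(Z_j)\sigma_i\Big(\phi''(z_{ij})\dot z_{ij}z_{ij}[U]-\chi(z_{ij})\tfrac{\dot\sigma_i}{\sigma_i}\alpha_i(U)\Big)\\
&+\sum_jtw_j\Big(\phi''(Z_j)\dot Z_jZ_j[U]-\chi(Z_j)\tfrac{\dot w_j}{w_j}\gamma_j(U)+2\chi(Z_j)\ip{n_j}{\bar S\hg_j}\Big).
\end{split}
\end{equation}
In the rest of the proof, $\alpha_i,\gamma_j,e_i,f_j,E_j$ without an argument are evaluated at $V$. Lemma \ref{lem:Y} and \eqref{cs} give $\|n_j\|\le CLE_j$. Since $\|(r,R+I_m)\|_2\le3\sqrt m$ and $\|r\|\le1/\kappa$, condition \eqref{V3} bounds the first two terms of \eqref{pair} by $C\|V\|_2\|U\|_2/L$.

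\emph{The upper bound.} Terms containing $\phi''$ vanish unless its argument lies in $(-1,1)$. In that case \eqref{V1}, \eqref{V2} and \eqref{cs} give
\[
|\dot z_{ij}|\le Ce_i,\quad |z_{ij}[U]|\le Ce_i(U),\quad |\dot Z_j|\le C\kappa(f_j+E_j),\quad |Z_j[U]|\le C\kappa(f_j(U)+E_j(U)).
\]
Using $\phi''\le L\chi$, we find
\[
|\ip{\dot X}U|\le C\|V\|_2\|U\|_2+CL\sum_{i,j}\tau_{ij}e_ie_i(U)+CL\kappa^2\sum_j\pi_j(f_j+E_j)(f_j(U)+E_j(U)).
\]
By the Cauchy--Schwarz inequality, \eqref{frame} and \eqref{weak}, this is at most $CL^{13}\|V\|_2\|U\|_2$, as required.

\emph{The lower bound.} Take $U=V$. In the second line of \eqref{pair}, replace $\dot\sigma_i/\sigma_i$ by $\alpha_i$, and accordingly $\dot z_{ij}$ by $z_{ij}[V]$. By \eqref{V1}, the error is at most $CL\kappa^{-1}\sum\tau_{ij}e_i^2\le C\|V\|_2^2/L$.

In the third line, replace $\dot w_j/w_j$ by $\gamma_j$ in the middle term, drop the term with $n_j$, and use
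\[
\dot Z_jZ_j[V]\ge\tfrac12Z_j[V]^2-\tfrac12(\dot Z_j-Z_j[V])^2 .
\]
For $|Z_j|<1$, conditions \eqref{V1}, \eqref{V2} and \eqref{cs} give $|\dot Z_j-Z_j[V]|\le f_j/\kappa+2L^2E_j$. The total loss in this line is therefore at most
\[
C\sum_j\pi_j\big(f_j^2/\kappa+L^5E_j^2+L^2E_jf_j\big)\le C\big(\kappa^{-1}+L^5\kappa^{-1}+L^2\kappa^{-1/2}\big)\|V\|_2^2\le C\|V\|_2^2/L,
\]
by \eqref{frame} and \eqref{weak}. Expanding $2\,{\rm tr}(S(R+I_m)S)$ by \eqref{R2}, we arrive at
\begin{equation}\label{low}
\ip{\dot X}V\ge t\|Bd\|^2+2t\|BS\|_F^2+\sum_{i,j}t\phi'(Z_j)\sigma_iT_{ij}+\sum_jtw_jT_j-\frac CL\|V\|_2^2,
\end{equation}
where
\begin{align*}
T_{ij}&=\phi''(z_{ij})z_{ij}[V]^2+\chi(z_{ij})\big(2\|S\ha_i\|^2-\alpha_i^2\big),\\
T_j&=\tfrac12\phi''(Z_j)Z_j[V]^2+\chi(Z_j)\big(2\|S\hg_j\|^2-\gamma_j^2\big).
\end{align*}

If $|z_{ij}|<1$, then $\ip{\ha_i}d^2\le2z_{ij}[V]^2+2\alpha_i^2$. Otherwise $\chi(z_{ij})=\vartheta$. In both cases $\phi''\ge\chi-\vartheta$ gives
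\[
\phi''(z_{ij})z_{ij}[V]^2\ge(\chi(z_{ij})-\vartheta)\big(\tfrac14\ip{\ha_i}d^2-\tfrac12\alpha_i^2\big).
\]
Since $\alpha_i^2\le1.1\|S\ha_i\|^2$, it follows that $T_{ij}\ge\frac14(\chi(z_{ij})-\vartheta)e_i^2$.

Likewise, if $|Z_j|<1$, then \eqref{cs} gives $|\ip{\hg_j}d|\le(|Z_j[V]|+|\gamma_j|)/\kappa+2E_j$. Hence $\ip{\hg_j}d^2\le2Z_j[V]^2+2\gamma_j^2+8E_j^2$. The same calculation gives, for all $j$,
\[
T_j\ge\tfrac14(\chi(Z_j)-\vartheta)f_j^2-2\chi(Z_j)E_j^2 .
\]
Insert these bounds in \eqref{low}. The terms containing $\vartheta$ cost at most $C\vartheta tW\|V\|_2^2$, and those containing $E_j$ are controlled by \eqref{weak}. What remains is at least one quarter of the middle expression in \eqref{frame}. Thus $\ip{\dot X}V\ge(0.225-C/L)\|V\|_2^2\ge\frac15\|V\|_2^2$.
\end{proof}

\section{A variable metric smoothing method for the dual problem}\label{sec:alg}

The algorithm increases $t$ while keeping the residual small. The norms $\|y_i\|$, $\|Y_j\|$ and the matrix $R$ are too expensive to compute exactly. We first show how to work with estimates of polylogarithmic precision.

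\subsection{Updates based on inexact information}

Resetting a width to a fresh estimate would introduce an error unrelated to the length of the step, which \eqref{V1} and \eqref{V2} do not allow. Instead, when a nonzero vector $y$ changes to $y^+$, we update a stored approximation $\sigma$ of $\|y\|$ by
\begin{equation}\label{track}
\sigma^+=\|\Pi y^+\|\Big(\frac{\sigma}{\|\Pi y\|}\Big)^{1-\widetilde\Delta},\qquad \widetilde\Delta=\frac{\|\Pi(y^+-y)\|}{\|\Pi y\|}.
\end{equation}
Here $\Pi$ is a \emph{sketch}, that is, a matrix with $l=\lceil L/\delta^2\rceil$ rows and independent $N(0,1/l)$ entries. It is \emph{accurate} if $|\|\Pi v\|^2-\|v\|^2|\le\frac\delta9\|v\|^2$ for all $v$ in the span of $y$ and $y^+$.

\begin{lemma}\label{lem:track}
Put $\psi=\log(\sigma/\|y\|)$, $\psi^+=\log(\sigma^+/\|y^+\|)$ and $\Delta=\|y^+-y\|/\|y\|$. If $\Pi$ is accurate, $|\psi|\le\delta$ and $\Delta\le\frac12$, then $|\psi^+|\le\delta$ and $|\psi^+-\psi|\le4\delta\Delta$.
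\end{lemma}
\begin{proof}
We have $\Delta/2\le\widetilde\Delta\le2\Delta\le1$. The numbers $\epsilon_0=\log(\|\Pi y\|/\|y\|)$ and $\epsilon_1=\log(\|\Pi y^+\|/\|y^+\|)$ are at most $\delta/9$ in absolute value. The unit vectors along $y$ and $y^+$ are at distance at most $2\Delta$, and the quadratic form $\|\Pi v\|^2-\|v\|^2$ has norm at most $\delta/9$ on their span. Hence $|\epsilon_1-\epsilon_0|\le4\delta\Delta/9\le8\delta\widetilde\Delta/9$. By \eqref{track},
\[
\psi^+=(1-\widetilde\Delta)\psi+\big(\widetilde\Delta\epsilon_0+\epsilon_1-\epsilon_0\big),
\]
and the last bracket is at most $\delta\widetilde\Delta$ in absolute value. Both claims follow.
\end{proof}

The matrix $R$ will be known accurately only in the spectral norm. We therefore control $\|X\|_q$ rather than $\|X\|_2$. The gradient of $\frac1q\|X\|_q^q$ is
\[
\Gamma(X)=\big(\|r\|^{q-2}r,\ R^{q-1}\big).
\]

\begin{lemma}\label{lem:power}
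If $X\neq0$ and $\|\widetilde X-X\|_\infty\le\epsilon\|X\|_\infty$ with $\epsilon\le1/(2q)$, then $\|\Gamma(\widetilde X)-\Gamma(X)\|_2\le7q\epsilon\|\Gamma(X)\|_2$.
\end{lemma}
\begin{proof}
For symmetric $K,H$ and integers $k,k'\ge0$ with $k+k'=q-2$, H\"older's inequality for Schatten norms gives $\|K^kHK^{k'}\|_F\le\|H\|({\rm tr}\,K^{2q-4})^{1/2}$. The derivative of $r\mapsto\|r\|^{q-2}r$ has norm at most $(q-1)\|r\|^{q-2}$. Therefore, with $X'$ ranging over the segment from $X$ to $\widetilde X$,
\[
\|\Gamma(\widetilde X)-\Gamma(X)\|_2\le q\epsilon\|X\|_\infty\max_{X'}\|X'\|_{2q-4}^{q-2}.
\]
On this segment, $\|X'\|_{2q-4}\le(1+2\epsilon)\|X\|_{2q-4}\le(1+1/q)\|X\|_{2q-4}$. Split the $m+1$ numbers defining the norms of $X$ according to whether their absolute value exceeds $\|X\|_\infty/2$. This gives
\[
\|X\|_{2q-4}^{2q-4}\le\frac{4\|X\|_{2q-2}^{2q-2}}{\|X\|_\infty^2}+\frac{m+1}{2^{2q-4}}\|X\|_\infty^{2q-4}\le\frac{5\|\Gamma(X)\|_2^2}{\|X\|_\infty^2}.
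\]
The claim follows because $(1+1/q)^{q-2}\sqrt5<7$.
\end{proof}

\subsection{The algorithm and its convergence}

\begin{algorithm}[ht]
\caption{A variable metric smoothing method for \eqref{H}}\label{alg}
{\bf Input:} the data of \eqref{H}, $\eps\in(0,1)$ and the parameters \eqref{par}. Set $t=t_0$, $\xi=b$, $B=t_0^{-1/2}I_m$, $\sigma_i=\|y_i\|$ and, with a sketch $\Pi$, $w_j=\|\Pi Y_j\|/\kappa$.
\begin{algorithmic}[1]
\STATE Compute $r$ and a symmetric matrix $\widetilde R$ with $\|\widetilde R-R\|\le\eta$. Put $\widetilde X=(r,\widetilde R)$.
\STATE Set $(d,S)=-\eta\,\Gamma(\widetilde X)/\|\Gamma(\widetilde X)\|_2$. If $\widetilde X=0$, take any pair with $\|(d,S)\|_2=\eta$.
\STATE Set $\xi^+=\xi+Bd$, $B^+=B(I_m+S)$ and $t^+=\big(1+\eta/(L\sqrt m)\big)t$.
\STATE With a fresh sketch, update every $\sigma_i$ by \eqref{track} for the pair $y_i,y_i^+$. This determines the vectors $Y_j^+$. With another fresh sketch, update every $\kappa w_j$ by \eqref{track} for the pair $Y_j,Y_j^+$.
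\STATE Pass to the new state. If $t\ge t_1$, return $\xi$. Otherwise go to Step 1.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} stops after at most $L^{52}\sqrt m$ iterations, because $\log(t_1/t_0)\le Cq$. We call a run \emph{successful} if every sketch is accurate for all the vectors on which it is used and the estimate in Step 1 always holds.

\begin{proposition}\label{prop:invariant}
In a successful run, every state is $\delta$-calibrated and satisfies $\|X\|_q\le\delta$.
\end{proposition}
\begin{proof}
The initial state is $\delta$-calibrated, so $W\le C\|B\|D=CD/\sqrt{t_0}$. Since $t_0B^TB=I_m$ and $\xi=b$, we have $R\succeq0$ and
\[
\|X\|_q\le\|r\|+{\rm tr}\,R\le\sqrt{t_0}D+Ct_0W\le C\delta/L\le\delta .
\]
Suppose that the claim holds at the start of an iteration. For the analysis only, we join the old and new states by a curve indexed by $s\in[0,1]$.

\emph{Construction of the curve.} Interpolate $\xi$, $B$ and $t$ linearly. The velocity is
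\[
V(s)=\big((I_m+sS)^{-1}d,\ (I_m+sS)^{-1}S\big),\qquad \|V(s)-(d,S)\|_2\le2\eta^2 .
\]
Thus \eqref{V3} holds, and $t(s)\le2t_1$.

To interpolate a width, let $y(s)$ be a continuously differentiable curve of nonzero vectors from $y$ to $y^+$, and put $\ell(s)=\int_0^s\|\dot y\|/\|y\|$. Suppose that $\ell(1)\le\frac14$. Then $\Delta\le\ell(1)\exp(\ell(1))\le2\ell(1)\le\frac12$, so Lemma \ref{lem:track} applies. Define
\[
\sigma(s)=\|y(s)\|\exp\Big(\psi+(\psi^+-\psi)\frac{\ell(s)}{\ell(1)}\Big),
\]
and take $\sigma(s)$ constant if $\ell(1)=0$. This function joins $\sigma$ to $\sigma^+$ and satisfies
\begin{equation}\label{interp}
\Big|\log\frac{\sigma(s)}{\|y(s)\|}\Big|\le\delta,\qquad
\Big|\frac{\dot\sigma}{\sigma}-\frac{\ip{y}{\dot y}}{\|y\|^2}\Big|\le8\delta\frac{\|\dot y\|}{\|y\|}.
\end{equation}

Apply this construction first to $y_i(s)=B(s)^Ta_i$, for which $\ell(1)\le2\eta$. At each $s$ we have $\ip{y_i}{\dot y_i}/\|y_i\|^2=\alpha_i(V)/\|\ha_i\|^2$ and $\|\dot y_i\|/\|y_i\|\le2e_i(V)$. Hence \eqref{interp} gives $|\dot\sigma_i/\sigma_i-\alpha_i(V)|\le C\delta e_i(V)$, which implies \eqref{V1}.

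The curves $Y_j(s)$ are now determined, and Lemma \ref{lem:Y} gives $\ell(1)\le CL\eta\le\frac14$ for them. Use the same construction to define $\kappa w_j(s)$. By Lemma \ref{lem:Y} and \eqref{cs},
\[
\Big|\frac{\ip{Y_j}{\dot Y_j}}{\|Y_j\|^2}-\frac{\kappa^2w_j^2}{\|Y_j\|^2}\gamma_j(V)\Big|\le CLE_j(V),\qquad
\frac{\|\dot Y_j\|}{\|Y_j\|}\le2f_j(V)+CLE_j(V).
\]
Thus $|\dot w_j/w_j-\gamma_j(V)|\le C\delta f_j(V)+CLE_j(V)$, which implies \eqref{V2}. All states on the curve, including the last one, are $\delta$-calibrated.

\emph{Control of the residual.} As long as $\|X(s)\|_\infty\le1/\kappa$, the state is admissible and Proposition \ref{prop:key} gives $\|\dot X\|_2\le2L^{14}\eta$. Since $\delta+2L^{14}\eta<1/\kappa$, continuity shows that this holds on all of $[0,1]$. In particular, $\|X(s)-\widetilde X\|_\infty\le3L^{14}\eta$.

Consider any $s$ with $\|X(s)\|_q\ge\delta$. Then $\|X(s)\|_\infty\ge\delta/2$, so $\widetilde X\ne0$ and Lemma \ref{lem:power} applies with $\epsilon=6L^{14}\eta/\delta=6L^{-15}$. The unit vector $U=\Gamma(X(s))/\|\Gamma(X(s))\|_2$ therefore satisfies
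\[
\|U+V(s)/\eta\|_2\le14q\epsilon+2\eta\le CL^{-29/2}.
\]
Both parts of Proposition \ref{prop:key} now give
\[
\ip{U}{\dot X}\le-\frac{\|V(s)\|_2^2}{5\eta}+CL^{-29/2}\cdot2L^{14}\eta<0 .
\]
So $\|X(s)\|_q$ is strictly decreasing wherever it is at least $\delta$. As $\|X(0)\|_q\le\delta$, we conclude that $\|X(1)\|_q\le\delta$.
\end{proof}

\begin{proposition}\label{prop:final}
In a successful run, the output satisfies $\|\xi-\xi^*\|\le\eps D$.
\end{proposition}
\begin{proof}
Freeze $B$, $t$ and all widths at their final values, and let $\tilde\xi$ minimize $\widetilde F$. For a unit vector $d$, consider the curve $\xi+sBd$, $0\le s\le10\delta$. Its velocity is $(d,0)$, and the left sides of \eqref{V1}--\eqref{V3} vanish. By Lemma \ref{lem:Y}, its states are $CL\delta$-calibrated. Since $\delta+10L^{14}\delta<1/\kappa$, continuity and Proposition \ref{prop:key} show that they are all admissible. The same proposition gives $\ip{\dot r}d\ge\frac15$, so
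\[
t\ip{\nabla\widetilde F(\xi+10\delta Bd)}{Bd}=\ip{r(10\delta)}d\ge-\delta+2\delta>0 .
\]
This holds for every unit vector $d$. By convexity, $\tilde\xi\in\{\xi+Bd\mid\|d\|\le10\delta\}$, and hence $\|\xi-\tilde\xi\|\le2/\sqrt t$.

Strong convexity of $F$ and $\widetilde F$, together with \eqref{bias} and \eqref{size}, gives
\[
\|\tilde\xi-\xi^*\|^2\le F(\tilde\xi)-F(\xi^*)+\widetilde F(\xi^*)-\widetilde F(\tilde\xi)\le W\le CD/\sqrt t .
\]
As $t\ge t_1$, we obtain $\|\xi-\xi^*\|\le2\eps^2D/L+\eps D\sqrt{C/L}\le\eps D$.
\end{proof}

\subsection{On the implementation of the algorithm}\label{sec:impl}

Let $\mathcal A$ be the matrix with columns $a_i$. In this subsection $\Ot$ hides powers of $L$.

\paragraph{Sums over the pairs $i\sim j$.}
Let $h$ be one of $\phi,\phi',\chi$. Once $\mathcal A^T\xi$ is known, $h(z_{ij})$ is, for each $i$, an explicit piecewise polynomial in $\lambda_j$ of degree at most $q$. Its three breakpoints are $\ip{a_i}\xi+u_i^0$ and that number plus or minus $\sigma_i$. Within each block, sort the breakpoints together with the thresholds $\lambda_j$.

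Given numbers $v_i$, a sweep that maintains the $q+1$ coefficients of the current polynomial evaluates $\sum_{i\sim j}v_ih(z_{ij})$ for all $j$. Given numbers $v_j$, the prefix sums of $v_j\lambda_j^k$, $0\le k\le q$, yield $\sum_{j\sim i}v_jh(z_{ij})$ for all $i$. Either computation costs $\Ot(N)$.

This provides all $Z_j$, $G_j$, $\pi_j$ and $\tau_i:=\sum_{j\sim i}\tau_{ij}$. With one product by $\mathcal A$, it also provides $r$. The vectors $\Pi y_i$ are the columns of $(\Pi B^T)\mathcal A$. Each coordinate of $\Pi Y_j$ is a multiple of $G_j$ plus a sum of the first kind with $h=\phi'$, where $(v_i)$ is obtained by one product with $\mathcal A^T$. These computations, for both the old and the new state, cost $\Ot(\nnz(\mathcal A)+N+m^2)$.

\paragraph{The matrix $\widetilde R$.}
Let $K=\sum_i\tau_i+\sum_j\pi_j$, so that $K\le Cm$ by \eqref{size}. Let the random vector $v$ equal $\sqrt K\ha_i$ with probability $\tau_i/K$ and $\sqrt K\hg_j$ with probability $\pi_j/K$. Take $l'=\lceil Lm/\eta^2\rceil$ independent copies and set
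\[
\widetilde R=tB^TB+\frac1{l'}\sum_{k=1}^{l'}v^{(k)}(v^{(k)})^T-I_m .
\]
The matrix Bernstein inequality \cite{tropp} implies the following. If $\|v\|^2\le K'$ and $\|\mathbb E vv^T\|\le2$, then the mean of $l'$ independent copies of $vv^T$ is within $\eta\le1$ of its expectation in spectral norm, except with probability $2m\exp(-l'\eta^2/(CK'))$. By \eqref{R2}, Step 1 therefore fails with probability at most $2m\exp(-L/C)$.

The $\Ot(m)$ sampled vectors $g_j$ are obtained by the sweep above with coefficients in $\R^m$, run over the blocks that contain a sampled index. A breakpoint of index $i$ costs $\Ot(\nnz(a_i))$, and an evaluation costs $\Ot(m)$. The products with $B^T$, the matrix $\widetilde R$, its power $\widetilde R^{q-1}$ and $B^+$ take $\Ot(m^\omega)$ further operations.

\begin{theorem}\label{thm:dual}
With probability at least $1-\eps$, Algorithm \ref{alg} returns $\xi$ with $\|\xi-\xi^*\|\le\eps D$. It performs $\Ot(\sqrt m)$ iterations, each costing $\Ot(\nnz(\mathcal A)+N+m^\omega)$ operations. Here $\Ot$ hides a fixed power of $\log(2mN/\eps)$.
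\end{theorem}
\begin{proof}
Only the probability remains to be bounded. A Gaussian sketch with $l$ rows fails to be accurate on a fixed subspace of dimension at most two with probability at most $C\exp(-l\delta^2/C)$ \cite[Theorem 4.6.1]{vershynin}. Each sketch is drawn after the vectors on which it is used have been determined. Up to the first failure, the induction in Proposition \ref{prop:invariant} shows that the current state is admissible, so the bound for Step 1 applies. A union bound over the iterations shows that the run is unsuccessful with probability at most $CL^{52}\sqrt m\,(N+m)\exp(-L/C)\le\eps$.
\end{proof}

\section{Recovering a solution of the primal problem}\label{sec:primal}

A solution of \eqref{P} is a nonnegative combination of the vectors $v_J$ whose constraints are active in \eqref{D}. We perturb the weights so that these sets are few and can be identified from an approximate dual solution. Let $\eps\in(0,1)$ now denote the accuracy required in \eqref{P}, and put
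\[
N=2n,\qquad M=\sum_{i=1}^N\|\bar a_i\|,\qquad h=\frac{\eps\nu}{3N^2},\qquad \varrho=\frac{\eps h^2}{144N^2(h+M\|b\|)}<h .
\]
With independent $\zeta^I_k$ uniform on $[0,1]$, define
\[
\widehat\Lambda^I_0=0,\qquad \widehat\Lambda^I_k=\Lambda^I_k+h\big(2k(2N-k)+\zeta^I_k\big)\quad(k\ge1).
\]
The increments $\hat\lambda^I_k=\widehat\Lambda^I_k-\widehat\Lambda^I_{k-1}$ satisfy $\hat\lambda^I_k-\hat\lambda^I_{k+1}\ge2h$, and $\Lambda^I_k\le\widehat\Lambda^I_k\le(1+\eps)\Lambda^I_k$. These weights therefore define a sorted regularizer $\hat p$ with $p\le\hat p\le(1+\eps)p$.

Let $\xi^*$ solve \eqref{D} for $\hat p$, and let $\xi$ satisfy $\|\xi-\xi^*\|\le\varrho/M$. Sort the numbers $\ip{\bar a_i}\xi$ in nonincreasing order within each block. Let $\mathcal J$ be the family of nonempty initial segments $J$ of these orders such that $\sum_{i\in J}\ip{\bar a_i}\xi\ge\widehat\Lambda_J-\varrho$.

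\begin{proposition}\label{prop:active}
The family $\mathcal J$ contains every set whose constraint is active at $\xi^*$. With probability at least $1-\eps/2$, we have $|\mathcal J|<2m$ for every such $\xi$.
\end{proposition}
\begin{proof}
Let $J\subseteq I$ be active, with $|J|=k$. The constraints for $J\setminus\{i\}$ and $J\cup\{i\}$ show that $\ip{\bar a_i}{\xi^*}\ge\hat\lambda^I_k$ for $i\in J$ and $\ip{\bar a_i}{\xi^*}\le\hat\lambda^I_{k+1}\le\hat\lambda^I_k-2h$ for $i\in I\setminus J$. Passing from $\xi^*$ to $\xi$ changes each of these numbers, and each sum of them, by at most $\varrho<h$. Hence $J\in\mathcal J$.

Let $s^I_k(\xi)$ be the sum of the $k$ largest numbers $\ip{\bar a_i}\xi$, $i\in I$. This function is $M$-Lipschitz and does not depend on $\zeta$. Since $0$ is feasible in \eqref{D}, $\|\xi^*\|\le\|b\|$. Fix a $(\varrho/M)$-net of the ball of radius $\|b\|$ about $0$, with at most $(1+2M\|b\|/\varrho)^m$ points. If $|\mathcal J|\ge2m$, then some net point $\xi'$ satisfies $|s^I_k(\xi')-\widehat\Lambda^I_k|\le3\varrho$ for $2m$ distinct pairs $(I,k)$. For fixed $\xi'$ these events are independent, and each has probability at most $6\varrho/h$. The total probability is at most
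\[
\Big[\Big(1+\frac{2M\|b\|}{\varrho}\Big)\Big(\frac{6N\varrho}{h}\Big)^2\Big]^m\le\Big(\frac\eps2\Big)^m\le\frac\eps2 .\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $p$ be a sorted regularizer and let $\eps\in(0,1)$. There is a randomized algorithm that, with probability at least $1-\eps$, returns $x\in\R^n$ with
\[
\Phi(x)\le\min\Phi+\eps\|b\|^2 .
\]
It performs $\Ot(\sqrt m)$ iterations and $\Ot\big(\sqrt m\,(\nnz(A)+n+m^\omega)\big)$ operations in total, where $\Ot$ hides a fixed power of
\[
\log\Big(\frac{2mn}{\eps}\Big(1+\frac{\|A\|\|b\|}{\nu}\Big)\Big).
\]
In particular, this holds for the clustered lasso with $\beta$ in place of $\nu$, uniformly in $\rho$, and for SLOPE and OSCAR with $\nu=\lambda_1$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:penalty} to $\hat p$. The resulting instance of \eqref{H} has $D\le3NM\|b\|^2/\nu$. Run Algorithm \ref{alg} with accuracy $\eps'=\min\{\eps/2,\varrho/(MD)\}$. Since $M\le N\|A\|$, the number $1/\eps'$ is polynomially bounded in $n$, $1/\eps$ and $1+\|A\|\|b\|/\nu$. By Theorem \ref{thm:dual} and Proposition \ref{prop:active}, with probability at least $1-\eps$ we obtain a family $\mathcal J$ that contains all active sets and has fewer than $2m$ members. If $|\mathcal J|\ge2m$, we return $0$.

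Consider the quadratic program
\begin{equation}\label{qp}
\min_{\mu\ge0}\ \frac12\Big\|\sum_{J\in\mathcal J}\mu_JAv_J-b\Big\|^2+\sum_{J\in\mathcal J}\mu_J\widehat\Lambda_J .
\end{equation}
Its dual maximizes $\ip b\xi-\frac12\|\xi\|^2$ subject to the constraints indexed by $\mathcal J$. These include all constraints active at $\xi^*$. The optimal value of \eqref{qp} is therefore $\ip b{\xi^*}-\frac12\|\xi^*\|^2$, which is the optimal value of \eqref{P} for $\hat p$.

Let $\mu$ solve \eqref{qp} to within $\eps\|b\|^2/2$, and set $x=\sum_J\mu_Jv_J$. Then $p(x)\le\hat p(x)\le\sum_J\mu_J\widehat\Lambda_J$. If $x^*$ minimizes $\Phi$, then $p(x^*)\le\Phi(0)=\frac12\|b\|^2$, and so
\[
\Phi(x)\le\tfrac12\|Ax^*-b\|^2+(1+\eps)p(x^*)+\tfrac\eps2\|b\|^2\le\Phi(x^*)+\eps\|b\|^2 .
\]

It remains to bound the cost of this last stage. The vectors $Av_J=\sum_{i\in J}\bar a_i$ and the vector $x$ are obtained by running sums along the sorted blocks, in $\Ot(\nnz(A)+n+m^2)$ operations. The minimizers of \eqref{qp} lie in the box $[0,\|b\|^2/\nu]^{\mathcal J}$. Since $\widehat\Lambda_J\le M\|b\|+2\varrho$ for $J\in\mathcal J$, the objective varies over this box by at most $\|b\|^2$ times a polynomial in $m$, $n$ and $\|A\|\|b\|/\nu$. The short step barrier method minimizes a convex quadratic over a box in dimension $k$, to within $\epsilon$ times its variation, in $O(\sqrt k\log(2k/\epsilon))$ Newton steps \cite[Chapter 3]{nn}. Here $k<2m$, so \eqref{qp} takes $\Ot(\sqrt m)$ steps of cost $O(m^\omega)$ each.
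\end{proof}

\section{Conclusion}

We have shown that the clustered lasso, SLOPE and OSCAR problems can be solved to high accuracy in $\Ot(\sqrt m)$ iterations for every design matrix. An iteration consists of polylogarithmically many products with $A$ and $A^T$, sweeps over sorted values, and linear algebra on an $m\times m$ matrix built from $\Ot(m)$ columns and weighted column sums of $A$. The factor $\sqrt m$ has a single source: multiplying $t$ by $1+\theta$ moves the residual by about $\theta\|I_m\|_F$.

The result is a worst case bound in exact arithmetic for Algorithm \ref{alg}. It does not bound the iterations of the semismooth Newton method in \cite{llst}. The powers of the logarithm in \eqref{par} are large and were chosen to keep the proofs short, and we make no claim about practical speed.

\end{document}
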